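\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Sparse Inputs in Secure Distributed Matrix Multiplication: A Five-Server Threshold for Separable Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure distributed matrix multiplication lets a user obtain a product $AB$ from $N$ servers, any $T$ of which learn nothing about $A$ or $B$. For dense matrices this is known to save the user time. We ask whether it still does for sparse matrices, whose pattern of zeros must also be hidden, and how many servers it takes.

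\noindent We show that five non-colluding servers suffice, with perfect security and over every finite field. If $A$ and $B$ have dimensions at most $n$ and at most $m$ nonzero entries each, the user obtains the $r\times t$ product in time $\mathcal{O}(mn^{o(1)}+rt)$. The servers run in polynomial time.

\noindent We also show that five is optimal among separable schemes, in which, as in polynomial codes, $A$ and $B$ are encoded independently and the decoder sees only the answers. For $N\le 4T$, a separable scheme with linear decoding must upload at least the dense size of the smaller input, even if each input has one nonzero entry. With $4T+1$ servers this can be avoided. For $N\le 4T$ and arbitrary decoders we prove a trade-off: on polynomially sparse inputs with $r=t$, a near-linear upload forces a download almost as large as the input.
\end{abstract}

\section{Introduction}

In Secure Distributed Matrix Multiplication (SDMM) \cite{CT}, a user who holds $A\in\F_q^{r\times s}$ and $B\in\F_q^{s\times t}$ sends one message to each of $N$ servers and recovers $AB$ from their answers. The servers follow the protocol, and the messages seen by any $T$ of them must be independent of $A$ and $B$.

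D'Oliveira, El Rouayheb, Heinlein, and Karpuk \cite{Notes} studied whether this is better than computing $AB$ locally. They found that polynomial codes \cite{CT,GASP} save time on dense square matrices. They also gave a scheme based on private information retrieval (PIR), called private oracle querying, which handles any function but costs the user exponential time.

Their conclusion does not carry over to sparse matrices. A polynomial code masks every entry, zero or not, so its encoding step alone can take longer than the local computation. We therefore ask: can a user offload a sparse product in time close to the number of its nonzero entries, and with how many servers?

Dense products can be offloaded to three servers when $T=1$. We show that sparse products can be offloaded to five, and that for separable schemes, a class which contains the polynomial codes, four are not enough. Table~\ref{tab:main} shows one regime. The scheme combines the two approaches of \cite{Notes}. Each nonzero entry is sent as a short PIR query, and the servers expand these queries into the evaluations of a polynomial code.

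\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Servers & User's time\\
\midrule
Local, schoolbook & none & $\mathcal{O}(m^{5/4})$\\
Dense polynomial code & $2T+1$ & $\mathcal{O}(m^{5/4})$\\
Any separable, linear decoding & $\le 4T$ & $\Omega(m^{5/4})$\\
Proposition \ref{pro:digits} & $4T+1$ & $\mathcal{O}(m^{9/8})$\\
Theorem \ref{teo:five}, $T=1$ & $5$ & $m^{1+o(1)}$\\
\bottomrule
\end{tabular}
\caption{The setting of Corollary \ref{cor:threshold}. Each of $A$, $B$, and $AB$ has at most $m$ nonzero entries, and $q$ and $T$ are fixed.}
\label{tab:main}
\end{table}

\subsection{Related Work}

Bitar, Egger, Wachter-Zeh, and Xhemrishi \cite{BEWX} ask for shares which are themselves sparse matrices, and show that such shares leak information. Our shares are short rather than sparse, and leak nothing. The price is that only the user profits from sparsity, since the servers work on dense matrices. The protocols of \cite{DHPR} multiply secret-shared sparse matrices, but they need communication between the servers and process each nonzero scalar product. For local computation with $m$ nonzero entries in the input and output, the algorithm of Abboud, Bringmann, Fischer, and K\"unnemann \cite{ABFK} runs in time $\mathcal{O}(m^{1.346})$. Its exponent stays at $4/3$ even if dense matrices can be multiplied in quadratic time.

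A short sharing of a vector with one nonzero entry is called a distributed point function \cite{GI}. Perfectly secure constructions with subpolynomial keys are known for four servers \cite{BGIK,DZ}. Over suitable prime fields they are now known for three servers, with keys much shorter than ours \cite{QP}. These results give additive shares. Assigning a server to each pair of shares turns them into sparse SDMM schemes with sixteen or nine servers. Near-linear time with \emph{some} constant number of servers thus follows from this line of work, and our concern is the exact number.

Our keys use the matching vectors of \cite{BBR,Grolmusz}, in the manner of the PIR schemes of \cite{Efremenko,DG,GKS}. The way we cancel the random multiplier comes from \cite{BGIK}; see also \cite{DZ}. What we add is to share both halves of a key at the same evaluation points, so that the expanded shares lie on a curve of degree two and can be multiplied.

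Independent encoding of the two inputs is the model of Jia and Jafar \cite{JJ}, and of multi-client homomorphic secret sharing \cite{FIKW}. For dense inputs and $N\le 2T$, it is shown in \cite{JJ} that the download must grow with the inner dimension. We show that for sparse inputs with short shares this persists up to $N=4T$. Our bound for linear decoding joins two known ideas: the covering argument for multiplicative secret sharing \cite{BIW}, and the fact that two-server PIR with one-bit answers needs long queries \cite{CGKS,KdW}. Our bound for arbitrary decoders adapts the discrepancy method of \cite{BNS}.

\subsection{Main Contributions}

\begin{itemize}
\item In Section \ref{sec:scheme}, we give a perfectly secure separable scheme for $T=1$ and $N=5$, over any finite field. The user spends $2^{\mathcal{O}(\sqrt{\log n\log\log n})}$ operations per nonzero input entry and $\mathcal{O}(1)$ per output entry (Theorem \ref{teo:five}). The scheme extends to sparse outputs, and to products in which scalar multiplication is replaced by an arbitrary oracle.

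\item In Section \ref{sec:lower}, we prove two lower bounds for separable schemes with $N\le 4T$, with no restriction on the encoding maps or on what the servers compute. Under linear decoding the upload must be dense (Theorem \ref{teo:linear}). Under arbitrary decoding, with $r=t$ and $m=ws$ for some $w$ dividing $r$, the upload $U$ and download $D$, in bits, satisfy $U+m=\Omega(rs)$ or $(U+m)(D+1)=\Omega(m^2)$ (Theorem \ref{teo:general}).

\item In Section \ref{sec:param}, we give a regime in which $4T+1$ is exactly the number of servers that a separable scheme with linear decoding needs in order to beat the schoolbook algorithm. For $T=1$, a long inner dimension, and more servers, we make the total time of the user and the servers near-linear.
\end{itemize}

\section{Notation}

We write $[M]=\{1,\dots,M\}$, $e_x$ for a standard basis vector, $p$ for the characteristic of $\F_q$, and $n=\max\{r,s,t\}$. Logarithms are to base two. An operation in $\F_q$ or on a word of $\mathcal{O}(\log n)$ bits takes unit time. So does drawing a uniform element of $\F_q$ or of a set of constant size, and so does sending or receiving a $q$-ary symbol. We set
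\[
\kappa(n)=2^{c_0\sqrt{\log n\log\log n}}=n^{o(1)},
\]
where $c_0$ is a large enough absolute constant and $\kappa(n)=\kappa(4)$ for $n<4$.

Matrices are given as lists of their nonzero entries. The pair $(A,B)$ is \emph{$w$-sparse} if every column of $A$ and every row of $B$ has at most $w$ nonzero entries. If $r=t$ and $w$ divides $r$, we cut each such column and row into $w$ consecutive segments of length $r/w$. The pair is \emph{$w$-regular} if every segment has at most one nonzero entry. Dimensions and sparsity bounds are public, while positions and values are secret.

A scheme is \emph{separable} if it has the following form.
\begin{enumerate}
\item Two encoders with independent randomness map $A$ to $(\alpha_1,\dots,\alpha_N)$ and $B$ to $(\beta_1,\dots,\beta_N)$.
\item Server $j$ returns a function $\Delta_j$ of $(\alpha_j,\beta_j)$.
\item The decoder computes $AB$ from $\Delta_1,\dots,\Delta_N$ alone.
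\end{enumerate}
It is \emph{$T$-secure} if, for any $T$ or fewer servers, the joint distribution of their $\alpha_j$ does not depend on $A$, and that of their $\beta_j$ does not depend on $B$. Messages have fixed lengths. The $\alpha_j$ have $U_A$ bits in total, the $\beta_j$ have $U_B$ bits, and the answers have $D$ bits. We put $U=U_A+U_B$.

The scheme has \emph{linear decoding} if $AB=\sum_j\mathcal{L}_j(\Delta_j)$ always holds, for fixed $\F_q$-linear maps $\mathcal{L}_j$. Interpolation over an extension field is of this form, once it is followed by a linear projection onto $\F_q$. The polynomial codes analyzed in \cite{Notes} are separable with linear decoding. Private oracle querying is not separable, and neither are schemes whose decoder uses a precomputed product of the masks \cite{Pre}.

\section{Offloading Sparse Products}\label{sec:scheme}

\subsection{An Example}

Let $s=1$, $r=t=b^2$, $T=1$, and $q>5$, and let $A$ and $B$ each have one nonzero entry. Writing its position with two digits in $[b]$, we have $A=c\,e_{x_1}\otimes e_{x_2}$. The user draws $R_1,R_2\in\F_q^b$ uniformly and considers
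\[
f(z)=(c\,e_{x_1}+zR_1)\otimes(e_{x_2}+zR_2).
\]
Server $j$ receives the two factors at a point $z_j\neq0$. These are $2\sqrt r$ uniform symbols, from which it computes $f(z_j)\in\F_q^r$. A polynomial $g$ is built from $B$ in the same way. Then $fg$ has degree at most four and $f(0)g(0)=AB$, so five servers suffice.

This is the standard polynomial encoding from PIR \cite{CGKS,BGIK}, and it works for any $T$.

\begin{proposition}\label{pro:digits}
Fix $T,d\ge1$, and let $r=t$ and $N=2dT+1$. There are $T$-secure separable schemes with linear decoding in which the user's time is $\mathcal{O}(ws\,r^{1/d}+r^2)$ for $w$-sparse pairs, and $\mathcal{O}(ws\,(r/w)^{1/d}+r^2)$ for $w$-regular pairs.
\end{proposition}

\begin{proof}
Work in an extension of constant degree with distinct nonzero points $z_1,\dots,z_N$. Each column of $A$ is a sum of exactly $w$ vectors $c\,e_x$, where $c$ may be zero. Here $x$ ranges over $M=r$ positions, or over the $M=r/w$ positions of a known segment in the regular case. Write $x$ with $d$ digits in $[\lceil M^{1/d}\rceil]$, so that $c\,e_x=c\,e_{x_1}\otimes\dots\otimes e_{x_d}$. Share each factor by an independent Shamir polynomial of degree $T$. This is $T$-secure.

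By tensoring and adding its shares, server $j$ obtains $f(z_j)$ for a matrix polynomial $f$ with $\deg f\le dT$ and $f(0)=A$. The rows of $B$ give $g$ in the same way. The server returns $f(z_j)g(z_j)$. Since $\deg fg\le 2dT$, the user can interpolate $f(0)g(0)$.
\end{proof}

\subsection{Short Keys of Degree Two}

In Proposition \ref{pro:digits}, shorter messages require more servers. For $T=1$ we now shorten the messages while keeping the degree equal to two.

Let $\ell=5$ if $p\ne5$, and $\ell=7$ otherwise. The next lemma is a version of the construction in \cite{BBR,Grolmusz}. We prove it because we need a bound that does not depend on $p$.

\begin{lemma}\label{lem:mv}
For $M\le n^2$ there are $h\le\kappa(n)$ and vectors $u_x\in\{0,1\}^h$, $v_x\in(\Z/\ell)^h$, $v'_x\in\F_p^h$, for $x\in[M]$, each computable in time $\mathcal{O}(\kappa(n))$, such that
\[
\sigma_{xy}=\langle u_x,v_y\rangle\in\Z/\ell,\qquad \tau_{xy}=\langle u_x,v'_y\rangle\in\F_p
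\]
satisfy the following.
\begin{enumerate}
\item $\sigma_{xy}\in\{0,1\}$ for all $x,y$.
\item $\sigma_{xx}=0$ and $\tau_{xx}=1$.
\item If $x\ne y$ and $\sigma_{xy}=0$, then $\tau_{xy}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k\ge2$ be least with $k^k\ge M$, and identify $[M]$ with a subset of $[k]^k$. Let $Q$ be the least power of $\ell$ above $\sqrt k$, and let $J=\lfloor k/Q\rfloor<Q$. Consider the polynomials
\begin{align*}
P(d)&=1-\binom{d-1}{Q-1},\\
G(d)&=\prod_{i=1}^{J}\Big(1-\frac{d}{iQ}\Big)=(-1)^J\binom{d/Q-1}{J},
\end{align*}
both of degree less than $Q$. At an integer $d$, the value $P(d)$ is an integer. The value $G(d)$ has denominator prime to $p$, because $d/Q-1$ is a $p$-adic integer and binomial polynomials preserve the $p$-adic integers.

For $d\ge1$, Lucas' theorem shows that $P(d)$ is $0$ modulo $\ell$ if $Q$ divides $d$, and is $1$ otherwise. Also $P(0)=0$, as $Q$ is odd. Finally $G(0)=1$, and $G$ vanishes at the positive multiples of $Q$ up to $k$.

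By Newton's formula,
\[
P(k-a)=\sum_{i<Q}\gamma_i\binom ai,\qquad G(k-a)=\sum_{i<Q}\gamma'_i\binom ai.
\]
The coefficients are integer combinations of values at integers. Hence $\gamma_i$ can be reduced modulo $\ell$, and $\gamma'_i$ modulo $p$.

Index the coordinates by the partial words $\pi$ which assign a letter in $[k]$ to each of $|\pi|<Q$ positions. Put $u_x(\pi)=1$ if $x$ extends $\pi$, and $u_x(\pi)=0$ otherwise. Put $v_y(\pi)=\gamma_{|\pi|}u_y(\pi)$ and $v'_y(\pi)=\gamma'_{|\pi|}u_y(\pi)$. Two words at Hamming distance $d$ both extend exactly $\binom{k-d}{i}$ partial words of size $i$. Thus $\sigma_{xy}=P(d)$ and $\tau_{xy}=G(d)$, which gives the three properties.

The bounds on the length and the time follow from $h\le(k^2+1)^Q$, $Q\le7\sqrt k$, and $k=\mathcal{O}(\log n/\log\log n)$.
\end{proof}

Let $\zeta$ be a primitive $\ell$-th root of unity and let $\K=\F_q(\zeta)$. This extension has degree at most six, so its operations take constant time. The points $z_j=\zeta^j$, $j\in[5]$, are distinct and nonzero.

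\begin{proposition}\label{pro:keys}
Let $M\le n^2$. From $x\in[M]$ and $c\in\F_q$ one can generate five keys in time $\mathcal{O}(\kappa(n))$ with the following properties. Each key is uniformly distributed on a fixed set. Key $j$ can be expanded, in time $\mathcal{O}(M\kappa(n))$, to $f(z_j)\in\K^M$, where $f$ is a vector polynomial with $\deg f\le2$ and $f(0)=c\,e_x$.
\end{proposition}

\begin{proof}
Draw $\rho\in(\Z/\ell)^h$ and $\eta\in\K^h$ independently and uniformly, and let $\hat c=c\,\zeta^{-\langle\rho,v_x\rangle}$. Key $j$ is
\[
(\rho_j,\eta_j)=(\rho+ju_x,\ \hat c\,u_x+z_j\eta).
\]
Here $\rho_j$ is uniform, and $\eta_j$ is uniform given $\rho$. So the key is uniform.

Coordinate $y$ of the expansion is $\zeta^{\langle\rho_j,v_y\rangle}\langle\eta_j,v'_y\rangle$. Regard $\sigma_{xy}$ as the integer $0$ or $1$. Since $\zeta^{j\sigma_{xy}}=z_j^{\sigma_{xy}}$, this coordinate equals $f_y(z_j)$, where
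\[
f_y(z)=\zeta^{\langle\rho,v_y\rangle}\,z^{\sigma_{xy}}\big(\hat c\,\tau_{xy}+z\langle\eta,v'_y\rangle\big).
\]
This polynomial does not depend on $j$ and has degree at most two. If $y\ne x$, then $\sigma_{xy}=1$ or $\tau_{xy}=0$, and so $f_y(0)=0$. If $y=x$, then $f_x(0)=\zeta^{\langle\rho,v_x\rangle}\hat c=c$.
\end{proof}

\subsection{The Scheme}

\begin{theorem}\label{teo:five}
Let $\F_q$ be any finite field, and let $A$ and $B$ have at most $m$ nonzero entries each. There is a $1$-secure separable scheme with linear decoding and $N=5$ in which encoding and upload take time $\mathcal{O}(m\kappa(n))$, download and decoding take time $\mathcal{O}(rt)$, and each server takes time $\mathcal{O}(mn^2\kappa(n)+n^3)$.
\end{theorem}

\begin{proof}
Pad the list of entries of $A$ with zeros until it has length $m$. Apply Proposition \ref{pro:keys} to each item, with $M=rs$ and fresh randomness, and send key $j$ to server $j$. Do the same for $B$ with $M=st$. Each server sees $2m$ independent uniform keys, so the scheme is $1$-secure.

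Server $j$ expands and adds the keys for $A$, and likewise those for $B$. It obtains $f(z_j)$ and $g(z_j)$, for matrix polynomials of degree at most two with $f(0)=A$ and $g(0)=B$. It returns $f(z_j)g(z_j)$. As $\deg fg\le4$, the matrix $AB=f(0)g(0)$ is a fixed linear combination of the five answers. The running times follow from Proposition \ref{pro:keys}.
\end{proof}

The term $rt$ can be removed when the product is sparse too.

\begin{corollary}\label{cor:output}
If, in addition, $AB$ has at most $m$ nonzero entries, then there is a $1$-secure scheme with five polynomial-time servers in which the user's expected time is $m\kappa(n)(\log nq)^{\mathcal{O}(1)}$. For fixed $q$ and $n\le m^{\mathcal{O}(1)}$, this is $m^{1+o(1)}$.
\end{corollary}

\begin{proof}
We may assume $m\le n^2$. Take an extension $\mathbb{L}$ of $\K$, of degree $\mathcal{O}(\log n)$, with more than $n^2$ elements. Label the positions of $AB$ by distinct nonzero $\theta_{ik}\in\mathbb{L}$, using their indices written in base $p$. The syndromes
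\[
S_a(C)=\sum_{i,k}C_{ik}\theta_{ik}^a,\qquad 0\le a<2m,
\]
are $\K$-linear in $C$. Each server returns only the syndromes of its answer, and the user interpolates those of $C=AB$.

They are the first $2m$ coefficients of the power series $\sum_{i,k}C_{ik}/(1-\theta_{ik}z)$. This is a proper rational function whose denominator has degree at most $m$, so these coefficients determine it. As in Reed--Solomon decoding, the fast Euclidean algorithm finds the function, randomized root finding gives the positions, and multipoint evaluation gives the values. These steps take an expected $m(\log m|\mathbb{L}|)^{\mathcal{O}(1)}$ operations in $\mathbb{L}$ \cite[Ch.~10, 11, 14]{GG}.
\end{proof}

The proof of Theorem \ref{teo:five} uses only that the servers apply a bilinear map. This makes private oracle querying efficient for the user when the oracle acts on pairs of entries.

\begin{corollary}
Let $M\le n^2$, and let $\phi:[M]^2\to\F_q$ be any function available to the servers. For $X\in[M]^{r\times s}$ and $Y\in[M]^{s\times t}$, the user can obtain the matrix with entries $\sum_{a\in[s]}\phi(X_{ia},Y_{ak})$ from five servers, $1$-securely, in time $\mathcal{O}((rs+st)\kappa(n)+rt)$.
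\end{corollary}

\begin{proof}
Apply Proposition \ref{pro:keys}, with $c=1$, to every entry of $X$ and $Y$. We have $\phi(x,y)=e_x^{\top}\Phi\,e_y$, where $\Phi$ is the table of $\phi$. So the desired matrix is bilinear in the shared vectors, and the user again interpolates a polynomial of degree at most four.
\end{proof}

\section{Lower Bounds for $N\le 4T$}\label{sec:lower}

If $N\le4T$, we can divide the servers into four groups of size at most $T$ and regard each group as one server. This preserves separability, linear decoding, and the values of $U_A$, $U_B$, and $D$. In the proofs we therefore take $N=4$ and $T=1$. We write $\ba=(A,\alpha_1,\dots,\alpha_4)$ and $\bb=(B,\beta_1,\dots,\beta_4)$.

Both proofs have the same plan. We combine encodings of $A$ so that servers $1$ and $2$ cancel, and encodings of $B$ so that servers $3$ and $4$ cancel. If the shares are short, this can be done without cancelling the product.

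\subsection{Linear Decoding}

\begin{theorem}\label{teo:linear}
Let $N\le4T$. A $T$-secure separable scheme with linear decoding which handles all $A$ and $B$ with at most one nonzero entry each satisfies
\[
\frac{U_A}{rs}+\frac{U_B}{st}\ge\log q.
\]
In particular, it uploads at least $s\min\{r,t\}$ $q$-ary symbols.
\end{theorem}

\begin{proof}
Let $\mathcal{S}$ be the set of tuples $\ba$ which occur with positive probability for these inputs, and let $\mathcal{S}'$ be the same for $\bb$. The encoders are independent, so there are functions $F_j$ with
\begin{equation}\label{eq:additive}
AB=\sum_{j=1}^4F_j(\alpha_j,\beta_j)\quad\text{on }\mathcal{S}\times\mathcal{S}'.
\end{equation}

Call $\mu:\mathcal{S}\to\F_q$ balanced if it sums to zero on each fiber of $\alpha_1$ and on each fiber of $\alpha_2$. Let $\mathcal{A}\subseteq\F_q^{r\times s}$ be the subspace of the matrices $\sum_{\ba}\mu(\ba)A$ with $\mu$ balanced. Define $\mathcal{B}\subseteq\F_q^{s\times t}$ in the same way, from the functions $\nu$ on $\mathcal{S}'$ which sum to zero on the fibers of $\beta_3$ and of $\beta_4$.

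Multiply \eqref{eq:additive} by $\mu(\ba)\nu(\bb)$ and sum. The sum over $\ba$ removes $F_1$ and $F_2$, and the sum over $\bb$ removes $F_3$ and $F_4$. Hence $\bar A\bar B=0$ for all $\bar A\in\mathcal{A}$ and $\bar B\in\mathcal{B}$. Let $k$ be the dimension of the span of all columns of matrices in $\mathcal{B}$. Then $\dim\mathcal{B}\le kt$ and $\dim\mathcal{A}\le r(s-k)$, so that
\begin{equation}\label{eq:codim}
\frac{\codim\mathcal{A}}{rs}+\frac{\codim\mathcal{B}}{st}\ge1.
\end{equation}

Let $V=\F_q^{r\times s}/\mathcal{A}$, and write $[A]$ for the class of $A$. The linear map $\mu\mapsto\sum_{\ba}\mu(\ba)[A]$, defined on all functions $\mathcal{S}\to\F_q$, vanishes on the balanced ones. It is therefore a linear function of the fiber sums of $\mu$. Taking $\mu$ to be the indicator of one tuple, we find maps $G_1,G_2$ into $V$ with
\[
[A]=G_1(\alpha_1)+G_2(\alpha_2)\quad\text{on }\mathcal{S}.
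\]

By security, the distributions of $G_1(\alpha_1)$ and of $G_2(\alpha_2)$ do not depend on $A$. Comparing an input $A$ with the input $0$ shows that the distribution of $G_1(\alpha_1)$ is invariant under translation by $[A]$. The matrices with one nonzero entry generate $\F_q^{r\times s}$ as a group, so $G_1(\alpha_1)$ is uniform on $V$. Thus $U_A\ge\codim\mathcal{A}\cdot\log q$. In the same way $U_B\ge\codim\mathcal{B}\cdot\log q$, and \eqref{eq:codim} gives the result.
\end{proof}

\subsection{Arbitrary Decoding}

A nonlinear decoder can avoid a dense upload in a trivial way. The lists of nonzero entries are secret shared, the servers return their shares, and the decoder multiplies the matrices itself. This downloads the whole input. We show that, for near-linear uploads, almost as much is unavoidable.

Exact cancellation is now replaced by a random walk on the encodings. For a complex number $F$, write $F^{[+1]}=F$ and $F^{[-1]}=\overline F$.

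\begin{lemma}\label{lem:walk}
Let $\ba$ be a random element of a finite set, and let $A,\alpha,\alpha'$ be functions of $\ba$, with $A$ in an abelian group. Suppose that $A$ is independent of $\alpha$, that $A$ is independent of $\alpha'$, and that $\alpha$ takes at most $2^U$ values. Let $k\ge1$, and let $\lambda$ be the distribution of an alternating sum of $2k$ independent copies of $A$.

Then there are signs $\epsilon_i$ and jointly distributed random variables $\ba_1,\dots,\ba_{4k}$ and $\xi$ with the following properties.
\begin{enumerate}
\item For all complex functions $F,c,c'$ of modulus at most one,
\[
\big|\E[F(\ba)c(\alpha)c'(\alpha')]\big|^{4k}\le\E\prod_{i=1}^{4k}F(\ba_i)^{[\epsilon_i]}.
\]
\item $\sum_i\epsilon_iA(\ba_i)=X-X'$, where, given $\xi$, the variables $X$ and $X'$ are independent with a common distribution $\mu_\xi$.
\item For each $\delta>0$, we have $\mu_\xi\le2^{U+\delta}\lambda$ pointwise, except with probability at most $2^{-\delta}$ over $\xi$.
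\end{enumerate}
\end{lemma}

\begin{proof}
Draw $\xi_0$ from the distribution of $\alpha$. For $i=1,\dots,k$, draw $\ba_{2i-1}$ from the distribution of $\ba$ given $\alpha=\xi_{i-1}$. Then draw $\ba_{2i}$ from the distribution of $\ba$ given $\alpha'=\alpha'(\ba_{2i-1})$, and set $\xi_i=\alpha(\ba_{2i})$. Put $\epsilon_i=(-1)^{i-1}$ for $i\le2k$, and
\[
X=\sum_{i\le2k}\epsilon_iA(\ba_i),\qquad\xi=(\xi_0,\xi_k).
\]
Let $\ba_{2k+1},\dots,\ba_{4k}$ be a conditionally independent copy of this walk given $\xi$, and put $\epsilon_{2k+i}=-\epsilon_i$. This gives the second property.

By the two independence assumptions, each $A(\ba_i)$ with $i\le2k$ has the distribution of $A$, whatever was drawn before it. So $X$ has distribution $\lambda$ given $\xi_0$, and $\mu_\xi\le\lambda/\Pr[\xi_k\mid\xi_0]$. Since $\xi_k$ takes at most $2^U$ values, the denominator is below $2^{-U-\delta}$ with probability at most $2^{-\delta}$. This gives the third property.

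For the first, define an operator $K:L^2(\alpha')\to L^2(\alpha)$ by $Kg=\E[F(\ba)g(\alpha')\mid\alpha]$. Its adjoint is $K^*g=\E[\overline{F(\ba)}g(\alpha)\mid\alpha']$. Let $\Theta=\E[Fcc']=\langle c',K^*\bar c\rangle$. By the Cauchy--Schwarz inequality, $|\Theta|^2\le\langle KK^*\bar c,\bar c\rangle$. The operator $KK^*$ is positive semidefinite and $\|\bar c\|\le1$, so Jensen's inequality in an eigenbasis gives
\[
|\Theta|^{2k}\le\langle(KK^*)^k\bar c,\bar c\rangle=\E\big[c(\xi_0)\,W\,\overline{c(\xi_k)}\big],
\]
where $W=\prod_{i\le2k}F(\ba_i)^{[\epsilon_i]}$. The right side is at most $\E\,|\E[W\mid\xi]|$. Squaring, we obtain
\[
|\Theta|^{4k}\le\E\,\big|\E[W\mid\xi]\big|^2=\E\prod_{i=1}^{4k}F(\ba_i)^{[\epsilon_i]}.\qedhere
\]
\end{proof}

\begin{theorem}\label{teo:general}
Let $N\le4T$ and $r=t$, let $w$ divide $r$, and put $m=ws$. Consider a $T$-secure separable scheme, with any decoder, which outputs $AB$ with probability at least $4/5$ on every $w$-regular pair. If $320U+8m\le rs$, then
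\[
(40U+m)(D+1)\ge\frac{m^2}{160}.
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor40U/m\rfloor+1$. Then $40U\le km\le40U+m$, and the hypothesis gives $8k\le r/w$.

We choose the inputs at random. Independently for every segment of $A$ and of $B$, choose a uniform position and place a uniform element of $\F_q$ there. This distribution is invariant under negation. Let $\lambda$ and $\lambda'$ be the distributions of sums of $2k$ independent copies of $A$ and of $B$, respectively.

\emph{1) A test function.} Fix a nontrivial additive character $\psi$ of $\F_q$. For $Z\in\F_q^{r\times r}$, let
\[
H(A,B)=\psi(\tr(ZAB))=\prod_{i=1}^s\psi(b_i^\top Za_i),
\]
where the $a_i$ are the columns of $A$ and the $b_i^\top$ are the rows of $B$. For distributions $\mu$ and $\nu$, take independent $X,X'\sim\mu$ and $Y,Y'\sim\nu$, and put
\begin{align*}
\Lambda(\mu,\nu)&=\E\,H(X-X',Y-Y')\\
&=\E_{X,X'}\big|\E_YH(X-X',Y)\big|^2\\
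&=\E_{Y,Y'}\big|\E_XH(X,Y-Y')\big|^2.
\end{align*}
Then $0\le\Lambda\le1$. If $\mu\le\Gamma\lambda$ and $\nu\le\Gamma\lambda'$, the last two expressions give
\begin{equation}\label{eq:mono}
\Lambda(\mu,\nu)\le\Gamma^2\Lambda(\lambda,\nu)\le\Gamma^4\Lambda(\lambda,\lambda').
\end{equation}

We claim that $Z$ can be chosen so that
\begin{equation}\label{eq:small}
\Lambda(\lambda,\lambda')\le2^{-0.6km}.
\end{equation}
By independence across columns, $\Lambda(\lambda,\lambda')=\gamma_Z^s$, where $\gamma_Z=\E\,\psi(b^\top Za)\ge0$ and $a,b$ are independent sums of $4k$ random columns. The average of $\gamma_Z$ over all $Z$ equals $\Pr[a=0\text{ or }b=0]$, which is at most $2\Pr[a=0]$.

Consider one segment of $a$. Given the $4k$ chosen positions, the segment is uniform on the positions that were hit. So it vanishes with probability at most $2^{-j}$ if $j$ distinct positions were hit. As $4k$ is at most half the length of the segment, each choice hits a new position with conditional probability at least $1/2$. The segment thus vanishes with probability at most $(3/4)^{4k}$. Hence some $Z$ satisfies
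\[
\gamma_Z\le2(3/4)^{4kw}\le(81/128)^{kw}\le2^{-0.6kw},
\]
which proves \eqref{eq:small}. We fix this $Z$.

\emph{2) Removing the servers.} Fix a value $\Delta$ of the four answers. Let $c_j(\alpha_j,\beta_j)\in\{0,1\}$ indicate that server $j$ returns its part of $\Delta$, and put
\[
\Theta_\Delta=\E\Big[H(A,B)\prod_{j=1}^4c_j(\alpha_j,\beta_j)\Big].
\]

By security, Lemma \ref{lem:walk} applies to $\ba$ with $\alpha=\alpha_1$ and $\alpha'=\alpha_2$. The variables it provides do not depend on $F$, $c$, or $c'$. Since $\bb$ is independent of $\ba$, we can fix $\bb$ and take $F=Hc_3c_4$, $c=c_1$, and $c'=c_2$. Averaging over $\bb$ with Jensen's inequality, and using that $H$ is a character in its first argument, we get
\[
|\Theta_\Delta|^{4k}\le\E\big[H(X-X',B)\,\tilde c_3(\beta_3)\,\tilde c_4(\beta_4)\big],
\]
where $\tilde c_j(\beta_j)=\prod_ic_j(\alpha_j(\ba_i),\beta_j)$.

Now fix $\ba_1,\dots,\ba_{4k}$ and apply Lemma \ref{lem:walk} to $\bb$, with the shares $\beta_3$ and $\beta_4$ and with $F=H(X-X',B)$. Call the resulting objects $Y$, $Y'$, $\xi'$, and $\nu_{\xi'}$. Averaging once more gives
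\[
|\Theta_\Delta|^{16k^2}\le\E\,H(X-X',Y-Y')=\E_{\xi,\xi'}\Lambda(\mu_\xi,\nu_{\xi'}).
\]

Take $\delta=km/10$ and recall that $4U\le km/10$. By the third property in the lemma, \eqref{eq:mono}, and \eqref{eq:small}, the right side is at most
\[
2\cdot2^{-\delta}+2^{4(U+\delta)-0.6km}\le3\cdot2^{-km/10}.
\]
Since $3^{1/16}<6/5$, we conclude that $|\Theta_\Delta|\le\frac65\,2^{-m/(160k)}$.

\emph{3) Counting the answers.} By fixing its coins, we may assume that the decoder is a function $C(\Delta)$ which is correct with probability at least $4/5$ on our random inputs. The quantity $H(A,B)\overline{\psi(\tr(ZC(\Delta)))}$ has modulus one, and equals one whenever the decoder is correct. Its expectation thus has real part at least $3/5$. Splitting it over the at most $2^D$ values of $\Delta$ gives
\[
\frac35\le\sum_\Delta|\Theta_\Delta|\le\frac65\,2^{D-m/(160k)}.
\]
Hence $D+1\ge m/(160k)$, and the theorem follows from $km\le40U+m$.
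\end{proof}

For example, suppose that $r/w\ge m^{\varepsilon}$ for a fixed $\varepsilon>0$. Then an upload of $m^{1+o(1)}$ bits forces a download of $m^{1-o(1)}$ bits, even when the output is much smaller than this. For fixed $q$, $T=1$, and $r\le m$, a fifth server achieves such an upload with a download of $\mathcal{O}(r^2)$ bits, by Theorem \ref{teo:five}.

The proof uses only that the indicator of $\Delta$ is a product of one function for each server. The transcript of an interactive protocol has the same property. So Theorem \ref{teo:general} still holds if the servers talk to each other, provided that $D$ counts all the bits they send.

\section{When Offloading Is Beneficial}\label{sec:param}

The schoolbook algorithm multiplies a $w$-sparse pair in time $\mathcal{O}(sw^2+rt)$. A dense polynomial code with $r=t$ costs the user $\mathcal{O}(rs+r^2)$. These agree when $r=w^2$, which is the regime of Table \ref{tab:main}.

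\begin{corollary}\label{cor:threshold}
Fix $q$ and $T$. Consider $w$-regular pairs with $r=t=w^2$ and $s=w^3$, and let $m=w^4$. Among $T$-secure separable schemes with linear decoding, the least possible time for the user is $\Theta(m^{5/4})$ if $2T+1\le N\le4T$, and $\mathcal{O}(m^{9/8})$ if $N=4T+1$. If $T=1$ and $N=5$, it is $m^{1+o(1)}$.
\end{corollary}

\begin{proof}
Here $rs=m^{5/4}$ and $rt=m$. Theorem \ref{teo:linear} gives the lower bound for $N\le4T$. Proposition \ref{pro:digits} gives $\mathcal{O}(mw)$ with $d=1$, and $\mathcal{O}(m\sqrt w)$ with $d=2$. The last claim follows from Theorem \ref{teo:five}, since the user must read its input.
\end{proof}

So far we have counted only the user's time. The total time of \cite{Notes} also counts the time of the servers, which work in parallel and whose number may grow. For a long inner dimension, this too can be made near-linear.

\begin{corollary}
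Let $T=1$ and $r=t$, let $(A,B)$ be $w$-sparse with $1\le w\le r$, and put $m=ws$. With $5\lceil s/r^2\rceil$ servers, the product can be computed securely in total time $\mathcal{O}((m+r^4)\kappa(r))$.
\end{corollary}

\begin{proof}
Cut the inner dimension into $\lceil s/r^2\rceil$ blocks of at most $r^2$ indices, and give each block its own five servers. Run the scheme of Theorem \ref{teo:five} on each block, using $w$ keys with $M=r$ for every column of $A$ and every row of $B$. The user adds the partial products, and spends $\mathcal{O}(m\kappa(r)+\lceil s/r^2\rceil r^2)$ in all. For each of its indices, a server expands $2w$ keys and forms one outer product. Its time is therefore $\mathcal{O}(r^2(wr\kappa(r)+r^2))=\mathcal{O}(r^4\kappa(r))$.
\end{proof}

For $r=w^2$ and $s=w^7$, the total time is $m^{1+o(1)}$, while the schoolbook algorithm and a dense upload each take time of order $m^{9/8}$. As in \cite{Notes}, the benefit is measured against known algorithms, since no superlinear lower bound of this strength is known for local computation.

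Two cases remain open. Our lower bounds do not cover a user who encodes $A$ and $B$ jointly, or who decodes with the help of the inputs or the masks. Such a user could compute $AB$ locally, so a bound on communication alone cannot apply, and we do not know whether three or four servers then allow near-linear time. For $T\ge2$, we do not know whether $4T+1$ servers allow near-linear time.

\end{document}
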